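# When Does Interfacial Friction Stabilize Small Internal Waves in the Bilayer *Saint-Venant* Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether quadratic friction between the layers can, without any controller, damp a small internal wave of the nonlinear bilayer *Saint-Venant* model before it breaks. The channel is closed and flat, and the ratio of the two wave speeds at rest is assumed irrational. Unless the depth ratio takes one critical value, the wave breaks, however large the friction coefficient. At the critical value, and for profiles whose level sets have measure zero, the density ratio $r$ has a sharp threshold $r_*\approx0.05$. If $r<r_*$ and the speed ratio is Diophantine, any positive friction gives global classical solutions for all small waves with profile near the given one. These solutions decay like $1/t$ in $L^2$ and become close to a square wave of universal amplitude. If $r>r_*$, an arbitrarily small change of the profile causes breaking.

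## I. Introduction

Two superposed fluids lose energy where they slide over each other. Before placing actuators on a stratified channel, it is natural to ask what this friction achieves alone.

Diagne, Tang, Diagne and Krstic [1] stabilize a linearization of the bilayer *Saint-Venant* model with two backstepping controllers. Friction enters their design through the coefficient $2C_f|U_1^*-U_2^*|$. Over a flat bottom, however, a constant state is an exact steady state only if $U_1^*=U_2^*$, and then this coefficient vanishes. The effect of friction is therefore purely nonlinear, and it has the same order as the steepening of the waves.

Global existence theorems for dissipative hyperbolic systems, such as [2], need damping in the linearization. Without damping, small oscillations of a nonlinear string break even when the quadratic nonlinearity vanishes [3]. Crin-Barat, Shou and Zhu [4, §1.4.2] observe, on the Burgers equation, that quadratic friction acts as a linear damping of the critical size $1/t$. We know of no earlier result that decides between breaking and global existence for the bilayer model with this friction.

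We average the equations, in the spirit of [5]–[7]. For an internal wave, the averaged friction turns out to be the granular media equation of Benedetto, Caglioti and Pulvirenti [8]. It cannot prevent breaking unless the internal wave loses its quadratic nonlinearity. This happens at the critical depth ratio known from solitary wave theory [9]. Even then, the surface wave is genuinely nonlinear and is excited by the internal wave. But the shear of the internal wave damps it like $t^{-\nu}$, with an explicit exponent $\nu$. The threshold $r_*$ corresponds to $\nu=1$.

Section II states the problem. Section III derives and studies the averaged system. Section IV proves breaking (Theorem 1) and stabilization (Theorem 2) for the full model. Section V gives an example, and Section VI lists the cases left open.

## II. Problem Statement

### A. The 1D nonlinear bilayer model in a closed channel

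Let $H_j$ and $U_j$ be the thickness and velocity of layer $j$, with layer 1 on top. Let $r=\rho_1/\rho_2\in(0,1)$ and $f(w)=|w|w$. On $0<x<1$ we consider

$$
\begin{aligned}
&\partial_tH_j+\partial_x(H_jU_j)=0,\qquad j=1,2,\\
&\partial_tU_1+\partial_x\big(\tfrac12U_1^2+g(H_1+H_2)\big)=-C_f\,d_1f(U_1-U_2),\\
&\partial_tU_2+\partial_x\big(\tfrac12U_2^2+g(rH_1+H_2)\big)=rC_f\,d_2f(U_1-U_2),
\end{aligned}\tag{1}
$$

with $C_f>0$ and $U_1=U_2=0$ at both ends. We treat two friction laws together. **Law I**, $d_j=1$, is that of [1]. **Law II**, $d_j=1/H_j$, conserves momentum.

Extend $H_j$ evenly and $U_j$ oddly to $\mathbb T=\mathbb R/2\mathbb Z$. Integrals over $\mathbb T$ are normalized to total mass one, and $\|\cdot\|$ is the $L^2$ norm. Put $W=(H_1,U_1,H_2,U_2)$ and $W^*=(H_1^*,0,H_2^*,0)$. The initial condition is

$$W(0)=W^*+\varepsilon\varphi ,\qquad \varepsilon>0.$$

A *profile* $\varphi$ is an element of $H^2(\mathbb T)$ with the above parities and zero mean. The parities and the mean are preserved in time. We write $T_{\max}(\varepsilon\varphi)$ for the lifespan of the $H^2$ solution.

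### B. The model in Riemann coordinates

The characteristic speeds at $W^*$ are $(\lambda_1,\dots,\lambda_4)=(c_i,-c_i,c_e,-c_e)$, where $0<c_i^2<c_e^2$ are the eigenvalues of

$$g\begin{pmatrix}H_1^*&H_2^*\\ rH_1^*&H_2^*\end{pmatrix}.\tag{2}$$

Normalize the eigenvectors $(u_1,u_2)$ of (2) by $u_1-u_2=1$. Then $u_1>0>u_2$ for the *internal* speed $c_i$, and $u_1>u_2>0$ for the *external* (surface) speed $c_e$. With $E=rH_1^*u_1^2+H_2^*u_2^2$, the right and left eigenvectors of the flux Jacobian are

$$V_k=\Big(\frac{H_1^*u_1}{\lambda_k},u_1,\frac{H_2^*u_2}{\lambda_k},u_2\Big)^T,\qquad
L_k=\frac{(r\lambda_ku_1,\ rH_1^*u_1,\ \lambda_ku_2,\ H_2^*u_2)}{2E}.$$

Writing $W-W^*=\sum\xi_kV_k$ turns (1) into

$$\partial_t\xi+\mathcal A(\xi)\partial_x\xi=-f(w)\kappa(\xi),\qquad w=\xi_1+\dots+\xi_4.\tag{3}$$

Here $\mathcal A_{kj}=\lambda_k\delta_{kj}+\sum_lQ_{kjl}\xi_l+O(|\xi|^2)$, with $Q$ symmetric in $j,l$. The coefficients $\gamma_k=Q_{kkk}$ and $\kappa_k=\kappa_k(0)$ are

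$$\gamma_k=\frac{3(rH_1^*u_1^3+H_2^*u_2^3)}{2E},\qquad
\kappa_k=\frac{rC_f}{2E}\times\begin{cases}H_1^*u_1-H_2^*u_2&\text{(law I)},\\ 1&\text{(law II)}.\end{cases}\tag{4}$$

They agree for opposite speeds, and we call them $\gamma_i,\kappa_i$ and $\gamma_e,\kappa_e$. We always have $\kappa_i>0$ and $\gamma_e>0$.

Set $v_k(t,\theta)=\xi_k(t,\theta+\lambda_kt)$, $a=v_1$ and $b=v_3$. The parities give $v_2(\theta)=-a(-\theta)$ and $v_4(\theta)=-b(-\theta)$. We therefore identify $v$ with $(a,b)$, and a profile with a pair $(a_0,b_0)$ of zero-mean functions. A profile is *internal* if $b_0=0$ and $a_0\ne0$.

We use the standard local theory [10]. Data in $H^2$ with small amplitude give a unique solution in $C_tH^2\cap C_t^1H^1$. It continues as long as $\|\xi\|_\infty$ stays small and $\|\partial_x\xi\|_\infty$ stays bounded, and

$$\|\xi(t)\|_{H^2}\le C\|\xi(t')\|_{H^2}\exp\Big(C\int_{t'}^t\|\xi\|_{C^1}\Big).\tag{5}$$

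This theory applies because $f''$ is bounded, so the source is locally bounded on $H^2$ and Lipschitz in $L^2$ on $H^2$-bounded sets. It also applies to system (9) below, without any smallness.

### C. The critical depth ratio

Write the internal eigenvector as a multiple of $(1,-z)$, with $z>0$. Then $\gamma_i=0$ means $rH_1^*=z^3H_2^*$. Substituting in (2), this is equivalent to

$$\frac{H_1^*}{H_2^*}=1+z-z^2,\qquad r=\frac{z^3}{1+z-z^2},\qquad 0<z<1.\tag{6}$$

The map $z\mapsto r$ is an increasing bijection of $(0,1)$. Hence each $r$ has exactly one *critical depth ratio*.

At this ratio $c_i^2=gH_2^*(1-z^2)$ and $c_e^2=gH_2^*(1+z)$, and the external eigenvector is a multiple of $(1,z^2)$. Thus $c_i/c_e=\sqrt{1-z}$ and

$$\nu:=\frac{\kappa_e}{\kappa_i}=\frac{(1-z)^2(1+2z)}{z(1+2z-z^2)}\ \ \text{(law I)},\qquad \nu=\frac{(1-z)^2}{z}\ \ \text{(law II)}.\tag{7}$$

There is a threshold $r_*$ with $\nu>1$ for $r<r_*$ and $0<\nu<1$ for $r>r_*$. For law I it comes from the root of $3z^3-5z^2-z+1$ in $(0,1)$, and $r_*\approx0.0508$. For law II, $r_*=(5\sqrt5-11)/4\approx0.0451$.

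**Throughout, $c_i/c_e$ is assumed irrational.** It is *Diophantine* if $|n_1c_i+n_2c_e|\ge c|n|^{-N}$ for some $c,N>0$ and all nonzero $n\in\mathbb Z^2$. At the critical depth ratio, this holds for almost every $r$.

## III. The Averaged System

### A. Derivation

For $\Psi\in C^{1/2}(\mathbb T^2)$ and $T\ge1$,

$$\Big|\frac1T\int_t^{t+T}\Psi(c_it',c_et')\,dt'-\int_{\mathbb T^2}\Psi\Big|\le\varpi(T)\|\Psi\|_{C^{1/2}},\tag{8}$$

where $1/T\le\varpi(T)\to0$. To see this, replace $\Psi$ by its Fejér mean of order $N$, at cost $CN^{-1/2}$, and integrate each Fourier mode. In the Diophantine case, taking for $N$ a small power of $T$ gives $\varpi(T)\le CT^{-\mu}$ for some $\mu\in(0,\frac12]$.

Put $X=a(\theta)-a(\theta-h)$, $Y=b(\psi)-b(\psi-h)$ and

$$\mathcal F(a,b)(\theta)=\iint f(X+Y)\,d\psi\,dh.$$

The averaged system, written $\partial_\tau v=\mathcal N(v)$, is

$$a_\tau+\gamma_iaa_\theta=-\kappa_i\mathcal F(a,b),\qquad b_\tau+\gamma_ebb_\theta=-\kappa_e\mathcal F(b,a).\tag{9}$$

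It preserves zero means. Since $\mathcal F(0,a)=0$, it also preserves the condition $b=0$.

**Lemma 1.** *Let $\xi$ solve (3) with $\|\xi(t)\|_{H^2}\le M$. Let $T\ge1$ with $MT$ small enough, and put $\varrho=\varpi(T)+(MT)^{1/2}$. Then $\xi$ exists on $[t,t+T]$. On this interval $\|\xi\|_{H^2}\le CM$ and*

$$\|v-v(t)\|_{H^1}\le CM^2T,\qquad\|v-v(t)\|_{C^1}\le CM\varrho.\tag{10}$$

*Moreover,*

$$\|v(t+T)-v(t)-T\mathcal N(v(t))\|_\infty\le CTM^2\varrho.\tag{11}$$

**PROOF:** Existence and the $H^2$ bound follow from (5). Equation (3) gives $\|\partial_tv\|_{H^1}\le CM^2$, and (10) follows by interpolation.

Up to $O(M^3)$, the derivative $\partial_tv_k$ equals

$$-\tfrac12\partial_\theta\sum Q_{kjl}\xi_j\xi_l-\kappa_kf(w),\qquad \xi_j=v_j(\theta+\alpha_k-\alpha_j).$$

Here $(\alpha_j)=(\alpha,-\alpha,\beta,-\beta)$, and $(\alpha,\beta)=(c_it',c_et')$ at time $t'$. Freeze $v$ at time $t$, with error $CM^2\varrho$. The resulting function of $(\alpha,\beta)$ has $C^{1/2}$ norm at most $CM^2$, so (8) applies. It remains to compute its mean.

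If $j,k,l$ are distinct, the integer linear forms $\alpha_k-\alpha_j$ and $\alpha_k-\alpha_l$ are independent, so $\xi_j\xi_l$ has mean zero. The mean is also zero if exactly one of $j,l$ equals $k$. It is independent of $\theta$ if $j=l\ne k$. Only the Burgers term survives.

For the friction with $k=1$, the variables $h=2(\theta+\alpha)$ and $\psi=\theta+\alpha-\beta$ are uniformly distributed on $\mathbb T^2$, and $w=X+Y$. The case $k=3$ is symmetric. ∎

**Lemma 2.** *Let $\bar v$ solve (9) on $[0,\tau_1]$ with datum $\varphi$. For $(\varepsilon,\tilde\varphi)$ near $(0,\varphi)$ in $\mathbb R_+\times H^2$, the solution of (3) with datum $\varepsilon\tilde\varphi$ exists on $[0,\tau_1/\varepsilon]$. There $\|v\|_{H^2}=O(\varepsilon)$, and*

$$\sup_t\|\varepsilon^{-1}v(t)-\bar v(\varepsilon t)\|_{C^1}\to0\quad\text{as }(\varepsilon,\tilde\varphi)\to(0,\varphi).$$

**PROOF:** As long as $\|v\|_{C^1}\le\varepsilon(1+\sup\|\bar v\|_{C^1})$, estimate (5) gives $\|v\|_{H^2}=O(\varepsilon)$. Take $T=\varepsilon^{-1/2}$. Both $v(t)$ and $\varepsilon\bar v(\varepsilon t)$ satisfy (11) with right side $o(T\varepsilon^2)$. Integration by parts gives

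$$\langle v-v',\mathcal N(v)-\mathcal N(v')\rangle\le C(\|v\|_{C^1}+\|v'\|_{C^1})\|v-v'\|^2.$$

Hence $e(t)=v(t)-\varepsilon\bar v(\varepsilon t)$ satisfies

$$\|e(t+T)\|^2\le(1+C\varepsilon T)\|e(t)\|^2+o(T\varepsilon^3).$$

Iterating and using (10), we get $\|e\|=o(\varepsilon)$. Interpolation gives $\|e\|_{C^1}=o(\varepsilon)$, so the assumed bound persists up to time $\tau_1/\varepsilon$. ∎

### B. Properties of the averaged friction

For a continuous $a\neq0$ with zero mean, define

$$F_a(y)=\int f(y-a(\theta))\,d\theta,\qquad G_a(y)=\tfrac12F_a'(y)=\int|y-a(\theta)|\,d\theta,$$

so that $\mathcal F(a,0)=F_a(a)$. Define also

$$m=\min G_a,\qquad\sigma=\|a\|,\qquad D=\iint|a(\theta)-a(\theta')|^3,\qquad R=\frac{D}{4\sigma^3},$$

$$\omega_a(h)=\int|X|\,d\theta,\qquad\Omega_b(h)=\int Y^2d\psi.$$

Note that $m\le\|a\|_{L^1}\le\sigma$, that $m\le\int\omega_a$, and that $\int\Omega_b=2\|b\|^2$ when $b$ has zero mean.

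**Lemma 3.** *We have $R\ge1$. As $R\to1$, uniformly in $a$,*

$$\frac m\sigma\to1,\qquad\frac1\sigma\int\omega_a\to1,\qquad\Big\|\frac{|a|}\sigma-1\Big\|\to0.\tag{12}$$

*For continuous $b$ and $u$ with zero mean,*

$$\langle b,\mathcal F(b,a)\rangle=\int\omega_a\Omega_b+O(\|b\|_\infty\|b\|^2),\qquad\int\omega_a\Omega_b\ge2m\|b\|^2,\tag{13}$$

$$\langle u,F_{a+u}(a+u)-F_a(a)\rangle\ge2(m-\|u\|)\|u\|^2.\tag{14}$$

**PROOF:** Let $\pi$ be the distribution of the values of $a$ minus $\frac12(\delta_\sigma+\delta_{-\sigma})$. This measure has zero mass and zero mean. So the function

$$\Gamma=|\cdot|*\pi=G_a-\max(|\cdot|,\sigma)$$

is compactly supported and 2-Lipschitz, with $\Gamma''=2\pi$. Integrate by parts twice, and use $\frac12(|y-\sigma|^3+|y+\sigma|^3)\ge\sigma^3+3\sigma y^2$. This gives

$$\|\Gamma\|_\infty^3\le3\int_{\mathbb R}\Gamma^2=\iint|y-y'|^3\,d\pi\,d\pi\le D-4\sigma^3.$$

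Thus $R\ge1$, and the first limit in (12) holds. The third follows from $\||a|-\sigma\|^2\le2\sigma(\sigma-m)$. The second then follows from $\int\omega_a=\int G_a(a)$.

The change of variables $(\theta,\psi,h)\mapsto(\theta-h,\psi-h,-h)$ reverses the signs of $X$ and $Y$. Hence $\langle b,\mathcal F(b,a)\rangle=\frac12\iiint Yf(X+Y)$. Now $f(X+Y)=f(X)+2|X|Y+O(Y^2)$ and $\int Y\,d\psi=0$. This proves the first part of (13).

Next we use

$$|y-y'|=\int_{\mathbb R}(1_{y>c}-1_{y'>c})^2dc.\tag{15}$$

By Parseval's identity, the nonconstant Fourier coefficients of $\Omega_b$ are nonpositive. By (15), the same holds for $\omega_a$. Therefore $\int\omega_a\Omega_b\ge\int\omega_a\int\Omega_b$, which completes (13).

With $a_s=a+su$, the left side of (14) equals

$$\int_0^1\!\!\iint|a_s(\theta)-a_s(\theta')|\,(u(\theta)-u(\theta'))^2\,d\theta\,d\theta'\,ds.$$

Expand the square. The cross term is nonnegative, by (15) and $\int u=0$. The other two terms give (14), because $G_{a_s}\ge m-\|u\|$. ∎

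**Lemma 4.** *Suppose $\kappa_e>0$ or $b_0=0$. As long as the solution of (9) exists,*

$$\|a\|_\infty+\|b\|_\infty\le C/(1+\tau),\tag{16}$$

*with $C$ uniform for data bounded in $L^\infty$. On bounded time intervals, $\|v_\theta\|_{L^1}$ is bounded, and $\gamma_ia_\theta$ and $\gamma_eb_\theta$ are bounded above. If $\gamma_i=0$, then $a_\theta$ is bounded.*

**PROOF:** At a maximum of $a$ we have $X\ge0$, so $f(X+Y)-f(Y)\ge X^2/2$. Since $\iint f(Y)=0$, it follows that $(\max a)'\le-\frac{\kappa_i}2(\max a)^2$. The minimum and $b$ are treated alike, which gives (16).

Along characteristics, $p=a_\theta$ satisfies

$$\dot p=-\gamma_ip^2-\kappa_i\int K(\theta,h)\big(p(\theta)-p(\theta-h)\big)dh,\qquad0\le K\le\frac C{1+\tau},\tag{17}$$

where $K=2\int|X+Y|\,d\psi$. An analogous equation holds for $b_\theta$. The pointwise bounds follow from the maximum principle. The $L^1$ bound follows from Gronwall's lemma applied to the conservative form of (17). ∎

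### C. Long-time behavior of the averaged system

When $\gamma_i=0$ and $b=0$, the distribution of the values of $a$ solves the equation of [8]. Its convergence to two Dirac masses after rescaling is due to [8]; see also [11]. We give a short proof which also yields the gradient bound needed below.

**Lemma 5.** *Let $\gamma_i=0$, and let every level set of $a_0$ have measure zero. Then the solution $(A,0)$ of (9) with datum $(a_0,0)$ is global. For every $\eta>0$,*

$$\|A_\theta\|_\infty\le C_\eta(1+\tau)^{-1+\eta}.$$

*Moreover $R\to1$ and $2\kappa_i\tau\sigma\to1$ as $\tau\to\infty$.*

**PROOF:** Write $\kappa=\kappa_i$. Global existence follows from Lemma 4. We have $A=\Phi_\tau(a_0)$, where $\Phi$ is the flow of $\dot y=-\kappa F_A(y)$. Thus

$$\Phi_\tau'(y)=\exp\Big(-2\kappa\int_0^\tau G_{A(s)}(\Phi_s(y))\,ds\Big)\le J(\tau):=\exp\Big(-2\kappa\int_0^\tau m\Big).$$

The oscillation $\mathrm{osc}=\max A-\min A$ satisfies

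$$\mathrm{osc}'=-\kappa\int\big[(\max A-A)^2+(A-\min A)^2\big]\in\big[-\kappa\,\mathrm{osc}^2,\,-\tfrac\kappa2\mathrm{osc}^2\big].\tag{18}$$

In particular $\mathrm{osc}\le2/(\kappa\tau)$.

By the assumption on level sets, there is an interval $I$ around the median of $a_0$ on which $\big|2|\{a_0<y\}|-1\big|\le\eta/4$. The flow preserves order, and $G_A'(y)=2|\{A<y\}|-1$. Hence $G_A\le m+\frac\eta4\mathrm{osc}$ on $\Phi_\tau(I)$, and so $\Phi_\tau'\ge cJ(1+\tau)^{-\eta}$ on $I$. Since $\Phi_\tau(I)$ has length at most $\mathrm{osc}$,

$$J(\tau)\le C_\eta(1+\tau)^{-1+\eta}.\tag{19}$$

This proves the gradient bound.

Direct differentiation gives

$$(\sigma^2)'=-\kappa D,\qquad D'=-6\kappa\|F_A(A)\|^2,\qquad D=2\langle A,F_A(A)\rangle\le2\sigma\|F_A(A)\|.\tag{20}$$

Therefore $R$ decreases to some $R_\infty\ge1$, and $(1/\sigma)'=2\kappa R$. It follows that $m\le\sigma\le1/(2\kappa R_\infty\tau)$, so $J\ge c(1+\tau)^{-1/R_\infty}$. Comparison with (19) forces $R_\infty=1$. ∎

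**Lemma 6.** *The solution of (9) has finite lifespan in each of the following cases.*

1. *$\gamma_i\ne0$ and the datum is internal.*
2. *$\gamma_i=0$, $\nu<1$, and the datum is $(a_0,n^{-3}\sin n\pi\theta)$, where $a_0$ is as in Lemma 5 and $n$ is a sufficiently large integer.*

**PROOF:** *Case 1.* On every characteristic, the value of $a$ solves the same equation $\dot y=-\kappa_iF_a(y)$. So two fixed characteristics carry the maximum and the minimum for all time, and (18) still holds. Their relative speed is $\gamma_i\,\mathrm{osc}$. They cannot meet on $\mathbb T$, so $|\gamma_i|\int\mathrm{osc}\,d\tau\le2$. By (18), the lifespan is at most

$$\frac{e^{2\kappa_i/|\gamma_i|}-1}{\kappa_i\,\mathrm{osc}(0)}.$$

*Case 2.* Suppose the solution is global. All constants below are independent of $n$.

Let $P=\max(-b_\theta)$. Since $\|b_\theta\|_{L^1}\le2P$, the analogue of (17) gives, in the sense of Dini derivatives,

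$$P'\ge\gamma_eP^2-\frac{CP}{1+\tau}.$$

If $(1+\tau)P$ ever exceeded $C/\gamma_e$, then $P$ would blow up. Hence $P\le C/(1+\tau)$, with a new constant. System (9) is invariant under translations of $b$ alone, so $b$ keeps the period $2/n$. Therefore

$$\|b\|_\infty\le\frac C{n(1+\tau)}.\tag{21}$$

Put $B=6/(1-\nu)$ and $\eta=1/(2B)$, and restrict to $1+\tau\le n^B$. Let $A$ be as in Lemma 5, and set $N=(1+\tau)\|a-A\|$. We have

$$|\mathcal F(a,b)-F_a(a)|\le C\|b\|_\infty(\|a\|_\infty+\|b\|_\infty).\tag{22}$$

By Lemma 5 and (12), $2\kappa_i\tau\,m(A)\to1$. So (14), (16), (21) and (22) give

$$(1+\tau)N'\le\big(e(\tau)+2\kappa_iN\big)N+C/n,\qquad N(0)=0,$$

where $e(\tau)\to0$ does not depend on $n$. By Gronwall's lemma, $N\le C(1+\tau)^\eta/n\le Cn^{-1/2}$ as long as $2\kappa_iN\le\eta/2$. For large $n$, this therefore holds on the whole interval.

Now $|\omega_a-\omega_A|\le2\|a-A\|$. By Lemma 5, $\omega_A$ has Lipschitz constant at most $Cn^{1/2}/(1+\tau)$. Since $\Omega_b$ is nonnegative and has period $2/n$,

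$$\int\omega_a\Omega_b\le2\|b\|^2\Big(\int\omega_A+\frac{Cn^{-1/2}}{1+\tau}\Big).$$

Also $2\kappa_e\tau\int\omega_A\to\nu$, by (12). Insert these facts and (13) into $(\|b\|^2)'=-2\kappa_e\langle b,\mathcal F(b,a)\rangle$. For large $n$ we obtain

$$\|b\|\ge c\,n^{-3}(1+\tau)^{-(1+\nu)/2}.$$

At $1+\tau=n^B$ the right side is $cn^{-B}$, which contradicts (21). ∎

## IV. Breaking and Stabilization of the Nonlinear Model

### A. Breaking

We say that a profile $\varphi$ *breaks* if $\varepsilon T_{\max}(\varepsilon\tilde\varphi)$ has a finite limit as $(\varepsilon,\tilde\varphi)\to(0,\varphi)$, and if these solutions keep amplitude $O(\varepsilon)$ while their gradient becomes unbounded.

The next proof uses John's wave decomposition [12] and an interaction estimate of Glimm type [13].

**Lemma 7.** *Suppose $\kappa_e>0$ or $b_0=0$. If the solution of (9) with datum $\varphi$ has finite lifespan $\tau_*$, then $\varphi$ breaks, and the limit is $\tau_*$.*

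**PROOF:** Lemma 2 gives $\liminf\varepsilon T_{\max}\ge\tau_*$.

Decompose $\partial_x\xi=\sum q_kr_k(\xi)$ along smooth eigenvectors of $\mathcal A(\xi)$. Take $r_k(0)$ to be the $k$-th basis vector, multiplied by $-1/\gamma_k$ when $\gamma_k\ne0$. Differentiating (3) gives

$$\partial_tq_k+\partial_x(\lambda_k(\xi)q_k)=S_k,\qquad\partial_tq_k+\lambda_k(\xi)\partial_xq_k=g_kq_k^2+\tilde S_k,$$

$$|S_k|+|\tilde S_k|\le C\sum_{j\ne l}|q_jq_l|+C|\xi||q|.$$

Here $g_k=1+O(|\xi|)$ if $\gamma_k\ne0$, and $g_k=O(|\xi|)$ otherwise.

Let $\delta>0$, $\tau_1<\tau_*$, $t_1=\tau_1/\varepsilon$ and $T=\delta/\varepsilon$. By Lemmas 2 and 4, $\sum\|q_k(t_1)\|_{L^1}\le K\varepsilon$ for $(\varepsilon,\tilde\varphi)$ near $(0,\varphi)$, with $K$ independent of $\tau_1$.

*Integral bounds.* Let $x_k(t,y)$ be the $k$-characteristic starting from $(t_1,y)$. For $t\le t_1+T$ within the lifespan, set

$$n_k(y)=|q_k(t_1,y)|+\int_{t_1}^t|S_k(t',x_k)|\,\partial_yx_k\,dt',\qquad\mathcal V(t)=\sum_k\int n_k.$$

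Then $|q_k|\,\partial_yx_k\le n_k$ along $x_k$ up to time $t$. Since $\xi$ has zero mean, $\|\xi\|_\infty\le C\mathcal V$.

A $j$-characteristic with $j\ne k$ crosses each $k$-characteristic transversally, and at most $CT$ times. Changing variables from time to $y$, we get $\int|q_k|\,dt'\le CT\mathcal V$ along it. Integrating against $n_j$ gives $\iint|q_jq_k|\le CT\mathcal V^2$. Thus

$$\mathcal V\le K\varepsilon+CT\mathcal V^2.$$

For small $\delta$, continuity yields $\mathcal V\le2K\varepsilon$, and in particular $\xi=O(\varepsilon)$. After decreasing $\delta$, on every $k$-characteristic we have

$$\Big|q_k(t'')-q_k(t')-\int_{t'}^{t''}g_kq_k^2\Big|\le\frac1{20}\sup_{[t',t'']}\|q\|_\infty,\tag{23}$$

where $\|q\|_\infty=\max_k\|q_k\|_\infty$.

*Doubling.* Call a time *compressive* if $\|q\|_\infty$ is attained by a positive value of some $q_k$ with $\gamma_k\ne0$. Let $t'$ be compressive, with $\|q(t')\|_\infty=P$.

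Suppose $\|q\|_\infty<2P$ on $[t',t'+2/P]$. On the maximizing characteristic, (23) first gives $q_k\ge0.9P$. At the final time it then gives

$$q_k\ge0.9P+0.9\,(0.9P)^2\cdot\frac2P>2P,$$

a contradiction. So $\|q\|_\infty$ reaches $2P$ within time $2/P$.

The first time it does so is again compressive. Indeed, up to that time (23) gives $q_k\ge-1.1P$ if $\gamma_k\ne0$, and $|q_k|\le(1.1+O(\varepsilon))P$ if $\gamma_k=0$.

The gradient of the averaged solution is unbounded as $\tau\to\tau_*$. By Lemmas 2 and 4, we can choose $\tau_1$ so that $t_1$ is compressive with $P\ge4/T$. The doubling times add up to at most $4/P\le T$. Hence $\varepsilon T_{\max}\le\tau_*+\delta$, and $\delta$ is arbitrarily small. ∎

Lemmas 6 and 7 together prove the first main result.

**Theorem 1.** *Consider (1) with either friction law and any $C_f>0$. Assume that $c_i/c_e$ is irrational.*

1. *If the depth ratio is not critical, every internal profile breaks.*
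2. *Let the depth ratio be critical and $r>r_*$. Let $(a_0,0)$ be an internal profile such that every level set of $a_0$ has measure zero. Then $(a_0,n^{-3}\sin n\pi\theta)$ breaks for all large $n$. These profiles converge to $(a_0,0)$ in $H^2$.*

### B. Damping of the second derivatives

Let $\mathcal L(\xi)$ be a smooth matrix of left eigenvectors of $\mathcal A(\xi)$, with $\mathcal L(0)=I$. Put

$$p=\partial_x\xi,\qquad\zeta=\mathcal L(\xi)\partial_xp,\qquad Z=\|\zeta\|.$$

For small $\xi$, the quantity $Z$ is equivalent to $\|\xi\|_{H^2}$.

**Lemma 8.** *Let $\gamma_i=0$ and $\nu\ge1$. In the setting of Lemma 1,*

$$Z(t+T)^2\le(1-4\kappa_imT)Z^2+CT\big(\|v_\theta\|_{L^4}^2M+\|b\|_{C^1}M^2+M^3\varrho\big),$$

*where $m=m(a)$ and the right side is evaluated at time $t$.*

**PROOF:** Differentiate (3) twice and multiply by $\mathcal L$. This gives

$$\partial_t\zeta_k+\lambda_k(\xi)\partial_x\zeta_k=\sum_{j,l}B_{kjl}\,p_l\zeta_j-2\kappa_k|w|\sum_j\zeta_j+O(|p|^2)+O_{L^2}(M^3),\tag{24}$$

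with constant coefficients $B_{kjl}$. The derivatives of $\mathcal L$ contribute to $B_{kjl}$ with a factor $\lambda_k-\lambda_l$. Hence $B_{kkk}=-3\gamma_k$. The energy identity, justified by mollification, is

$$(Z^2)'=\sum\tilde B_{kjl}\int p_l\zeta_j\zeta_k-4\sum_{j,k}\kappa_k\int|w|\zeta_j\zeta_k+O\big(\|p\|_{L^4}^2M+M^4\big),$$

with $\tilde B_{kkk}=-5\gamma_k$. We integrate it over $[t,t+T]$. By (10), lower-order norms may be evaluated at time $t$, at cost $CTM^3\varrho$.

The terms with $l$ external are bounded by $CT\|b\|_{C^1}M^2$. Those with $j=k=l$ internal vanish. Two kinds of terms remain.

*Terms with $j=k$.* These are $\iint\Psi\zeta_k^2$, where $\Psi=|w|$, or $\Psi=p_l$ with $l\ne k$. Work in the frame $\theta=x-\lambda_kt'$, and freeze $v$ in $\Psi$ as in Lemma 1. By (24), in this frame,

$$\Big|\int\phi\,\big(\zeta_k^2(t')-\zeta_k^2(t)\big)\Big|\le CM^3T\|\phi\|_{C^1}.$$

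Mollifying $\phi$ at scale $MT$ bounds the same quantity by $CM^2(MT)^{1/2}\|\phi\|_{C^{1/2}}$. Since $\|\Psi\|_{C^{1/2}}\le CM$, we may freeze $\zeta_k^2$ too. Then (8) gives

$$\iint\Psi\zeta_k^2=T\int\bar\Psi\,\zeta_k^2(t)+O(TM^3\varrho),$$

where $\bar\Psi$ is the mean over $(\alpha,\beta)$.

For $\Psi=p_l$ this mean is zero. For $\Psi=|w|$ it equals, up to $2\|b\|_\infty$, either $G_a(a(\pm\theta))$ if $k$ is internal, or $\int\omega_a$ if $k$ is external. Both are at least $m$. Since $\kappa_k\ge\kappa_i$, these terms supply $-4\kappa_imTZ^2$.

*Terms with $j\ne k$.* Replace $\zeta$ by $\partial_xp$, at cost $CTM^4$. Let $\mathcal D_j=\partial_t+\lambda_j\partial_x$, with the constant speed $\lambda_j$. Then $\|\mathcal D_jp_j\|\le CM^2$, and

$$(\lambda_k-\lambda_j)\,\partial_xp_j\,\partial_xp_k=\partial_xp_j\,\mathcal D_kp_k-\partial_xp_k\,\mathcal D_jp_j-\partial_t(p_k\partial_xp_j)+\partial_x(p_k\partial_tp_j).$$

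Multiply by $\Psi=|w|$ or $\Psi=p_l$, and integrate by parts. This gives

$$\Big|\iint\Psi\,\partial_xp_j\,\partial_xp_k\Big|\le C(M^3+TM^4)+C\iint|p_k|\,|\mathcal D_j\Psi|\,|\partial_xp_j|.$$

The first term is $O(TM^3\varrho)$. For the last integral there are three cases.

- If $\Psi=|w|$, then $|\mathcal D_j\Psi|\le C(|p|+M^2)$. The integral is at most $CT(\|p\|_{L^4}^2M+M^4)$.
- If $\Psi=p_l$ with $l\in\{j,k\}$, we may assume $l=j$ by symmetry. The integral is at most $CTM^4$.
- If $\Psi=p_l$ with $l$ internal and $l\notin\{j,k\}$, one of $j,k$ is external, and we may assume it is $k$. The integral is at most $CT\|b\|_{C^1}M^2$. ∎

### C. Stabilization by friction

**Theorem 2.** *Consider (1) with either friction law and any $C_f>0$. Assume that the depth ratio is critical, that $r<r_*$, and that $c_i/c_e$ is Diophantine. Put $\delta=\min\{\mu/4,(\nu-1)/2\}$. Let $\varphi=(a_0,0)$ be an internal profile such that every level set of $a_0$ has measure zero.*

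*For every $\eta>0$ there are $\varepsilon_0,\tau_0,C>0$ with the following property. If $\varepsilon<\varepsilon_0$ and $\tilde\varphi$ is a profile with $\|\tilde\varphi-\varphi\|_{H^2}<\varepsilon_0$, then the solution with $W(0)=W^*+\varepsilon\tilde\varphi$ is global, and*

$$\|W(t)-W^*\|_{H^2}\le\frac{C\varepsilon}{(1+\varepsilon t)^{1-3\eta}},\qquad\|b(t)\|\le\frac{C\varepsilon}{(1+\varepsilon t)^{1+\delta}},$$

$$\big\|\,2\kappa_it\,|a(t)|-1\,\big\|\le\eta\qquad\text{for }t\ge\tau_0/\varepsilon.$$

Thus $\|W-W^*\|$ is of exact order $1/t$ for large $t$. The internal wave is close in $L^2$ to a wave taking only the two values $\pm1/(2\kappa_it)$, which do not depend on the data.

**PROOF:** Write $\kappa=\kappa_i$. We may assume $\eta\le\delta/40$.

*Step 1: choice of the parameters.* By Lemma 3, we can fix $\chi>0$ so small that

$$R\le1+2\chi,\qquad\Big|\frac1{2\kappa t\sigma}-1\Big|\le3\chi\tag{25}$$

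imply $2\kappa tm\ge1-\eta/2$ and $\|2\kappa t|a|-1\|\le\eta/2$. By Lemma 5, fix $\tau_0$ such that $A(\tau_0)$ satisfies $R<1+\chi$ and $|1/(2\kappa\tau_0\sigma)-1|<\chi$.

Set $t_0=\tau_0/\varepsilon$ and $t_{n+1}=t_n+\sqrt{t_n}$. At $t=t_n$, write

$$T=\sqrt t,\qquad\ell=T/t,\qquad s=t/t_0.$$

We prove by induction that at every $t_n$ we have (25) and

$$t\|b\|\le K_0s^{-\delta},\qquad t\|a_\theta\|\le K_1s^\eta,\qquad tZ\le K_2s^{3\eta}.\tag{26}$$

By Lemma 2, fix $K_1\ge1$ and then $K_2\gg K_1^3$ so that the last two bounds hold at $t_0$. Next take $K_0$ small. Finally take $\varepsilon_0$ small, depending on $K_0$. Lemma 2 then gives (25) and (26) at $t_0$, with $R\le1+\chi$.

Below, $o(1)$ denotes a quantity made arbitrarily small by these last two choices, uniformly in $n$. The constants $C'$ may depend on $K_2$, and the constants $C$ do not.

*Step 2: errors in one step.* Assume (25) and (26) up to $t=t_n$, and let $\Delta$ denote the increment from $t_n$ to $t_{n+1}$. Lemma 1 applies with $M=CK_2s^{3\eta}/t$, and $\varrho\le C't^{-\mu/2}s^{2\eta}$. Hence

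$$t^2M^2\varrho\le C't_0^{-\mu/2}s^{-\delta},\qquad t^2\|\Delta v\|_{H^1}^2\le C't_0^{-1/2}\,\ell s^{-2\delta}.\tag{27}$$

By interpolation,

$$t\|b\|_{C^1}\le Ct\|b\|^{1/4}M^{3/4}=o(1)\,s^{-7\eta}.\tag{28}$$

Therefore (11) and (22) give

$$\Delta a=-\kappa TF_a(a)+e,\qquad t\|e\|_\infty=o(1)\,\ell s^{-4\eta}.\tag{29}$$

*Step 3: propagation of (25).* We use Taylor's formula, with $\|F_a(a)\|_{L^1}\le2\sigma^2$ and the fact that $\sigma$ is comparable to $1/t$. From (27) and (29),

$$\Delta\sigma^2=-\kappa TD+o(1)\,\ell s^{-4\eta}\sigma^2,\qquad\Delta D=-6\kappa T\|F_a(a)\|^2+o(1)\,\ell s^{-4\eta}\sigma^3.$$

Since $D\ge4\sigma^3$, both relative increments are $O(t\|\Delta a\|_\infty)$. By (27), their squares are $o(1)\,\ell s^{-4\eta}$. The inequality in (20) now yields

$$\Delta\log R\le o(1)\,\ell s^{-4\eta},\qquad\Delta(1/\sigma)=2\kappa T\,(R+o(1)).$$

The sum of $\ell s^{-4\eta}$ over all steps is at most $C/\eta$. So $R\le1+2\chi$ at $t_{n+1}$. Also $|\Delta(1/(2\kappa\sigma)-t)|\le3\chi T$. Thus (25) holds at $t_{n+1}$.

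*Step 4: propagation of (26).* We have $4\kappa mT\ge(2-\eta)\ell$ and $mT=O(\ell)$.

For $b$, the Burgers term is orthogonal to $b$. So (11), (13), (27) and (28) give

$$\|b(t_{n+1})\|^2\le\big(1-[\nu(2-\eta)-o(1)]\ell\big)\,(K_0s^{-\delta}/t)^2.$$

For $a_\theta$, we use

$$\Delta\|a_\theta\|^2=-2\langle a_{\theta\theta},\Delta a\rangle+\|\Delta a_\theta\|^2,\qquad\partial_\theta F_a(a)=2G_a(a)\,a_\theta.$$

Together with (27) and (29), these give

$$\|a_\theta(t_{n+1})\|^2\le\big(1-[2-\eta-o(1)]\ell\big)\,(K_1s^\eta/t)^2.$$

For $Z$, we use Lemma 8 and $\|v_\theta\|_{L^4}^2\le C\|v_\theta\|^{3/2}M^{1/2}$. With (26)–(28), they give

$$Z(t_{n+1})^2\le\big(1-[2-\eta-CK_1^{3/2}K_2^{-1/2}-o(1)]\ell\big)\,(K_2s^{3\eta}/t)^2.$$

By the choices in Step 1, the three square brackets exceed $2+2\delta$, $2-2\eta$ and $2-6\eta$, respectively. Since $1-c\ell\le(1+\ell)^{-c}$ for $c>0$, the bounds (26) hold at $t_{n+1}$.

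The induction is complete, so the solution is global. Lemma 1 and (10) extend the estimates to the times between the $t_n$, and Lemma 2 covers $[0,t_0]$. ∎

## V. An Example

Take law I with the values $r=0.01$ and $C_f=0.05$ used in [1], and the fundamental internal oscillation $a_0=\sin\pi\theta$.

For the depths $H_1^*=3$ and $H_2^*=1$ of [1], the squared speeds at rest are $g(2\pm\sqrt{1.03})$, whose ratio is irrational. The depth ratio is not critical, because critical ratios never exceed $5/4$. By Theorem 1 the wave breaks, and it would do so for any other $C_f>0$.

The critical ratio corresponds to the root $z\approx0.2274$ of $100z^3+z^2-z-1$. This gives

$$H_1^*/H_2^*\approx1.176,\qquad c_i/c_e\approx0.879,\qquad\nu\approx2.72.$$

A rational root would be the reciprocal of an integer, whereas $1/5<z<1/4$. So $\sqrt{1-z}$ is an algebraic irrational, and it is Diophantine by Liouville's theorem. Theorem 2 applies. For small $\varepsilon$ the wave never breaks, and $|a|$ is eventually close to $73.7/t$ in the mean-square sense.

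## VI. Conclusion and Future Works

Under the stated conditions on the speed ratio and the profile, and for $r\ne r_*$, interfacial friction damps a small internal wave and all nearby waves without breaking exactly when the depth ratio is critical and $r<r_*$. The criterion does not involve the size of $C_f$.

Theorem 2 does not give stability in a full $H^2$ ball around the rest state, and such a statement would be false. At the critical ratio $\gamma_e$ and $\kappa_e$ are positive, so the proofs of Lemmas 6 and 7 show that every nonzero purely external profile breaks.

We have not treated $r=r_*$, rational speed ratios, or global existence for non-Diophantine ratios. Profiles in which both waves have comparable size also remain open. A natural control problem is whether a single feedback that absorbs only the surface wave extends Theorem 2 to all density ratios.
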